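# Tensor-based empirical interpolation with an arbitrary ordering of the basis, and the price of the rectangular grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Tripathi, Shekhawat and Weiland proved that the tensor empirical interpolation method (TEIM), applied to a lexicographically ordered tensor basis of matrices, selects a rectangular grid and agrees with DEIM in each direction. This paper gives the sharp form of that theorem for real tensors of any order $d$. We characterize the orderings of the basis for which, for all factor matrices, every residual has rank one and TEIM splits into one-dimensional DEIM runs. We also characterize the orderings that always give a rectangular grid. Other nested-loop orderings give *staggered grids*, which need the same online arithmetic but more storage.

We then measure what a rectangular grid loses. For an explicit basis with $m$ vectors per direction, every rectangular grid has Lebesgue constant $m^d$, while TEIM with cyclically shifted loops achieves at most $1+(m-1)2^{d-1}$. For every tensor basis of this size, the best rectangular grid is within a factor $((m+1)/2)^{d-1}$ of the best staggered grid, and this factor is sharp up to an absolute constant. Finally, if $m\ge2$ and the mesh size per direction is fixed, some staggered grid always has Lebesgue constant $O((0.85\,m)^d)$.

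## 1 Introduction

Projection-based model order reduction is efficient only if the non-linear term can be evaluated without returning to the full dimension. The empirical interpolation method (EIM) [1] and its discrete version (DEIM) [2] achieve this by recovering the term from a few greedily chosen entries. Their error is controlled by the norm of the resulting interpolation operator.

On a product mesh the non-linear term is a matrix or a tensor, and a tensor basis avoids flattening it. Kirsten and Simoncini [3] and Kirsten [4] select indices in each direction and sample on their Cartesian product. The error constant is then the product of the one-dimensional constants [4, Proposition 1]. Tripathi, Shekhawat and Weiland [5] instead allow the greedy method to choose any entries of the matrix. Their main result [5, Theorems 1 and 2] is that, with the basis in lexicographic order, it still returns the product of the two DEIM sets. They regard this grid as a limitation of EIM-type methods.

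There are related results for polynomials. Irigoyen [6] showed that intertwined Leja sequences are multivariate Leja sequences for the graded order, and Kenne [7] treated pseudo-Leja sequences. Interpolation on grids indexed by downward closed sets is studied in [8, 9]. Bos, Taylor and Wingate [10] proved that the Gauss–Lobatto grid maximizes the interpolation determinant on the cube. These works concern particular bases or particular classes of orderings.

Two questions remain. The first is which orderings produce the structure found in [5]. Theorems 1 and 2 give necessary and sufficient conditions for every order $d$, and contain the result of [5] as a special case.

The second question is how much a rectangular grid loses. Theorem 3 gives a basis for which, at fixed $d$, reordering alone lowers the Lebesgue constant from $m^d$ to the optimal order $m$. Theorem 4 shows that, for a fixed mesh size per direction and large $d$, staggered grids improve the best worst-case guarantee for rectangular grids by an exponential factor. Theorem 5 bounds the gain of staggered over rectangular grids sharply, and gives a weaker bound on the gain of arbitrary point sets.

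Section 2 sets up the approximation. Section 3 presents the algorithm and its structure, and Section 4 compares the error constants. Section 5 describes the application to model reduction.

### 1.1 Notations

We write $[n]=\{1,\dots,n\}$, $e_i$ for a standard unit vector, and $\mathbf 1$ for the all-ones vector. Vectors and tensors are real and are viewed as functions of their indices. The submatrix of $U$ with rows in $J$ is $U(J,:)$. Logarithms are natural.

The *factor matrices* $U_k\in\mathbb R^{n_k\times m_k}$, $k\in[d]$, have linearly independent columns $u_k^{(1)},\dots,u_k^{(m_k)}$, with $m_k\ge2$. We put $M=\prod_k m_k$ and $N=\prod_k n_k$. A *multi-index* $\alpha\in[m_1]\times\dots\times[m_d]$ labels the basis tensor
$$u_\alpha=u_1^{(\alpha_1)}\otimes\dots\otimes u_d^{(\alpha_d)}.$$
The span of these tensors is $W$. A *$k$-line* is a set of $m_k$ multi-indices that differ only in component $k$.

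## 2 Non-linear tensor approximation

### 2.1 The interpolation operator

A set $S$ of $M$ points of $[n_1]\times\dots\times[n_d]$ is *unisolvent* if no non-zero element of $W$ vanishes on it. For $s\in S$, the *Lagrange function* $\ell^S_s\in W$ equals $1$ at $s$ and $0$ on the rest of $S$. A tensor $A$ is approximated by
$$\Pi_SA=\sum_{s\in S}A(s)\,\ell_s^S .$$
The Lebesgue function, the Lebesgue constant and the DEIM constant are
$$\lambda_S(x)=\sum_{s\in S}|\ell^S_s(x)|,\qquad \Lambda(S)=\max_x\lambda_S(x),\qquad \eta(S)=\|\Pi_S\|_2 .$$
In the maximum norm, the error is at most $1+\Lambda(S)$ times the distance from $A$ to $W$. In the Frobenius norm, it is at most $\eta(S)$ times that distance [2, Lemma 3.2]. We use the same terms for a set $J$ of rows of a single factor matrix.

### 2.2 Rectangular and staggered grids

A *rectangular grid* is a unisolvent set of the form $J_1\times\dots\times J_d$. Rank is multiplicative under Kronecker products, so each $J_k$ is unisolvent for $U_k$. Moreover $\Pi_S=\bigotimes_k\Pi_{J_k}$, so $\Lambda$ and $\eta$ are products of the one-dimensional constants.

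**Definition 1.** A *staggered grid* for $U_1$ is a unisolvent set for $U_1$. A staggered grid for $U_1,\dots,U_k$ is a set
$$S=\{(s,y):\ s\in S',\ y\in J_s\},$$
where $S'$ is a staggered grid for $U_1,\dots,U_{k-1}$ and each $J_s$ is unisolvent for $U_k$.

For matrices, this means that each selected row has its own set of columns. Such line-by-line configurations are classical in polynomial interpolation [11].

**Lemma 1.** *A staggered grid is unisolvent, and*
$$\ell^S_{(s,y)}=\ell^{S'}_s\otimes\ell^{J_s}_y,\qquad \lambda_S(x',x)=\sum_{s\in S'}|\ell^{S'}_s(x')|\,\lambda_{J_s}(x).\tag{1}$$

*Proof.* By induction, $S'$ is unisolvent. The displayed products lie in the tensor product space and take the required values on $S$. They are therefore independent, and their number equals the dimension. ∎

### 2.3 Sets of maximal volume

We use the standard maximal volume principle [12] in the following form.

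**Lemma 2.** *Let $U\in\mathbb R^{n\times m}$ be a factor matrix, and let $I=\{x_1,\dots,x_m\}$ maximize $|\det U(I,:)|$. Its Lagrange functions $\ell_1,\dots,\ell_m$ satisfy, for all $i,j,x,z$,*
$$|\ell_i(x)|\le1,\qquad |\ell_i(x)\ell_j(z)-\ell_j(x)\ell_i(z)|\le1 .$$

*Proof.* The first expression is the factor by which the volume changes when $x_i$ is replaced by $x$. For $i\ne j$, the second is the factor when $x_i,x_j$ are replaced by $x,z$. ∎

In particular, some rectangular grid always has $\Lambda\le M$.

## 3 TEIM with an arbitrary ordering

An *ordering* is a sequence of distinct multi-indices. It is *complete* if it contains all $M$ of them. We write $\gamma\prec\alpha$ if $\gamma$ occurs before $\alpha$.

> **Algorithm (TEIM).** For each $\alpha$ of the ordering in turn:
>
> 1. Let $R_\alpha$ be the tensor in $u_\alpha+\operatorname{span}\{u_\gamma:\gamma\prec\alpha\}$ that vanishes at all points $p_\gamma$, $\gamma\prec\alpha$.
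> 2. Let $p_\alpha$ be the lexicographically first point at which $|R_\alpha|$ is largest.

The earlier residuals form a basis of the earlier span, and their values at the earlier points form an invertible triangular matrix. Hence $R_\alpha$ exists, is unique and is non-zero. For $d=1$ this is DEIM. For $d=2$ and the lexicographic ordering it is the algorithm of [5], with the rule for ties made explicit.

### 3.1 When TEIM splits into one-dimensional runs

A *word* $w$ is a non-empty list of distinct column indices, called its letters. Run DEIM on the columns of $U_k$ in the order $w$. We denote the last point by $p_k[w]$ and the last residual by $r_k[w]=U_kc_k[w]$. The earlier points of this run are the $p_k[v]$, where $v$ ranges over the non-empty proper prefixes of $w$.

For $\alpha$ in the ordering, take the multi-indices $\gamma\preceq\alpha$ on the $k$-line through $\alpha$. Let $w_k(\alpha)$ list their $k$-th components in order of occurrence. Its last letter is $\alpha_k$.

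**Definition 2.** An ordering is *separable* if each of its multi-indices $\alpha$ satisfies two conditions.

- **(S1)** If $\gamma_k$ is a letter of $w_k(\alpha)$ for every $k$, then $\gamma$ occurs in the ordering and $\gamma\preceq\alpha$.
- **(S2)** If $\gamma\prec\alpha$, then $w_k(\gamma)$ is a proper prefix of $w_k(\alpha)$ for some $k$.

To prove that these conditions are necessary, we need a matrix on which DEIM distinguishes all words. We drop the subscript $k$ for the moment.

**Lemma 3.** *For every $m$ there is a factor matrix $U$ with $m$ columns such that all its square minors are non-zero and the points $p[w]$ are pairwise distinct.*

*Proof.* Suppose first that all square minors of a matrix $U$ are non-zero. Then
$$\text{if $c\neq0$ has support $C$, the vector $Uc$ has fewer than $|C|$ zeros.}\tag{2}$$
Consequently, the support of $c[w]$ is exactly the set of letters of $w$, and the zeros of $r[w]$ are exactly the earlier points of its run.

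Call $U$ *tie-free* if every $|r[w]|$ has a unique maximizer. The identity matrix is tie-free. By induction on the length of $w$, a small perturbation of a tie-free matrix is tie-free and has the same points $p[w]$. Among tie-free matrices with any number of rows, choose one with the largest number of distinct points $p[w]$. Perturb it so that all its square minors are non-zero.

Suppose that $p[v]=p[w]=x$ with $v\ne w$, and take such a pair of least total length. If $c[v]$ and $c[w]$ were parallel, the two words would have the same letters and the same set of earlier points. By minimality they would have the same proper prefixes, and so $v=w$. Thus $c[v]$ and $c[w]$ are independent.

We can therefore choose $z\in\mathbb R^m$, orthogonal to none of the vectors $c[\cdot]$, with
$$r[v](x)\,z^Tc[v]>0>r[w](x)\,z^Tc[w].$$
Append the row $U(x,:)+\varepsilon z^T$ and call its index $x'$. We claim that the following holds for every word $\omega$ as $\varepsilon\downarrow0$.

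- The new coefficient vector $c_\varepsilon[\omega]$ tends to $c[\omega]$, and the new maximizer is unique.
- If $p[\omega]\ne x$, the new maximizer is $p[\omega]$.
- If $p[\omega]=x$, it is $x'$ when $r[\omega](x)\,z^Tc[\omega]>0$, and $x$ otherwise.

Indeed, by induction on length, the interpolation system defining $c_\varepsilon[\omega]$ tends to the old invertible system. This gives convergence. The statements about the maximizer follow because the old maximizer is unique and the new residual values at $x'$ and $x$ differ by $\varepsilon z^Tc_\varepsilon[\omega]$.

The new matrix is thus tie-free, keeps distinct points distinct, and separates $v$ from $w$. This contradicts maximality. ∎

**Theorem 1.** *Fix $m_1,\dots,m_d$ and an ordering, complete or not. The following are equivalent, where the numbers of rows $n_k$ are unrestricted.*

1. *The ordering is separable.*
2. *For all factor matrices and all $\alpha$ in the ordering,*
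$$R_\alpha=\bigotimes_{k=1}^d r_k[w_k(\alpha)],\qquad p_\alpha=\big(p_1[w_1(\alpha)],\dots,p_d[w_d(\alpha)]\big).\tag{3}$$
3. *For all factor matrices with orthonormal columns, every $R_\alpha$ has rank one.*

*Proof.* $(1\Rightarrow2)$. Assume (3) for all $\gamma\prec\alpha$, and put $R=\bigotimes_k r_k[w_k(\alpha)]$. By (S1), $R$ lies in $u_\alpha+\operatorname{span}\{u_\gamma:\gamma\prec\alpha\}$. By (S2), at each earlier point some factor of $R$ vanishes. Hence $R=R_\alpha$. The maximizers of $|R|$ form the Cartesian product of the sets of maximizers of its factors. The lexicographically first of them is the point in (3).

$(2\Rightarrow3)$ is immediate.

$(3\Rightarrow1)$. Suppose that the ordering is not separable, and let $\alpha$ be the first multi-index violating (S1) or (S2). By the first implication, (3) holds for all $\gamma\prec\alpha$. Take each $U_k$ from Lemma 3. We show that $R_\alpha$ does not have rank one, and arrange orthonormality at the end.

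Suppose that $R_\alpha=\bigotimes_kU_kc_k$. Let $C_k$ be the support of $c_k$, and let $Z_k$ be the zero set of $U_kc_k$. Then $|Z_k|<|C_k|$ by (2). By the definition of $R_\alpha$,
$$C_1\times\dots\times C_d\subseteq\{\gamma:\gamma\preceq\alpha\},\qquad\text{and each }\gamma\prec\alpha\text{ has }p_k[w_k(\gamma)]\in Z_k\text{ for some }k.\tag{4}$$

Fix $k$. For $j\neq k$, let $\tilde U_j$ be the $n_j\times m_j$ matrix whose row $p_j[w]$ is $e_i^T$, where $i$ is the last letter of $w$, and whose other rows are zero. It is well defined because the points $p_j[w]$ are distinct. Since $|Z_j|<|C_j|$, there is a non-zero $\tilde c_j$ supported in $C_j$ such that $\tilde U_j\tilde c_j$ vanishes on $Z_j$. Put $\tilde U_k=U_k$ and $\tilde c_k=c_k$.

By (4), the non-zero tensor $\tilde c=\bigotimes_j\tilde c_j$ is supported in $\{\gamma\preceq\alpha\}$, and $\bigotimes_j\tilde U_j\tilde c_j$ vanishes at $p_\gamma$ for every $\gamma\prec\alpha$. Written out, this says
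$$\sum_iU_k\big(p_k[w_k(\gamma)],i\big)\,\tilde c(\gamma_1,\dots,\gamma_{k-1},i,\gamma_{k+1},\dots,\gamma_d)=0\qquad(\gamma\prec\alpha).$$
These equations decouple over the $k$-lines. On a line not containing $\alpha$, their matrix is an invertible DEIM interpolation matrix, so $\tilde c$ vanishes there. On the line through $\alpha$, the solutions are the multiples of $c_k[w_k(\alpha)]$. Hence $c_k$ is a non-zero multiple of $c_k[w_k(\alpha)]$.

This holds for every $k$. By (2), $C_k$ is the set of letters of $w_k(\alpha)$, and $Z_k$ consists of the points of its proper prefixes. Distinct words have distinct points, so (4) gives (S1) and (S2) for $\alpha$. This is a contradiction.

Finally, scale $U_k$ so that $\mathrm{Id}-U_k^TU_k=F^TF$ for some $F$, and append $q$ copies of $F/\sqrt q$ as new rows. The columns become orthonormal. For large $q$, no DEIM run selects a new row. The points $p_\gamma$, $\gamma\prec\alpha$, and the coefficients of $R_\alpha$ are then unchanged, so statement 3 fails. ∎

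### 3.2 When the points form a rectangular grid

A complete ordering is *coherent* if, for each $k$, all $k$-lines are traversed in the same order. A set of multi-indices is *downward closed* if, with $\alpha$, it contains every $\gamma$ that is componentwise at most $\alpha$.

**Theorem 2.**

*(a) If every initial segment of an ordering is downward closed, then for all factor matrices the $k$-th coordinate of $p_\alpha$ is the $\alpha_k$-th DEIM point of $U_k$.*

*(b) A complete ordering gives a rectangular grid for all factor matrices if and only if it is coherent. The grid is then the product of the DEIM sets of the $U_k$, with the columns of $U_k$ taken in the common order of the $k$-lines.*

*(c) If a complete ordering is not coherent, then for any sizes $n_k>m_k$ the output fails to be a rectangular grid on a non-empty open set of factor matrices. This set contains factor matrices with orthonormal columns.*

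*Proof.* (a) Here $w_k(\alpha)=(1,\dots,\alpha_k)$, and (S1) is downward closedness. If $\gamma\prec\alpha$, then $\gamma\ge\alpha$ cannot hold componentwise, so $\gamma_k<\alpha_k$ for some $k$. This is (S2), and Theorem 1 applies.

(b) Given a coherent ordering, renumber the columns so that every line is traversed in increasing order. Lowering one component of a multi-index then gives an earlier one, so (a) applies. The converse follows from (c).

(c) There are a direction $k$ and two $k$-lines on which two letters $a,b$ occur in opposite orders. For $j\ne k$, let $u_j^{(i)}=e_i$ for all $i$. Basis tensors from different $k$-lines are then supported on different fibres. So TEIM runs DEIM for $U_k$ on each of these fibres separately, in the order of the corresponding line.

Let $u_k^{(i)}=e_i$ for $i\ne a,b$. Let the two remaining columns be supported on the rows $(a,b,m_k+1)$, with values
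$$u_k^{(a)}=(4,3,2)^T/\sqrt{29},\qquad u_k^{(b)}=(0,2,-3)^T/\sqrt{13}.$$
If $a$ comes first, the two residuals are these columns, and the rows $a$ and $m_k+1$ are selected. If $b$ comes first, the residuals are proportional to $(0,2,-3)$ and $(4,13/3,0)$, and the rows $m_k+1$ and $b$ are selected.

Two fibres thus carry different non-empty sets of indices, so the output is not a Cartesian product. No ties occur, so the output is unchanged by small perturbations. ∎

Part (a) extends the polynomial result of [6] to arbitrary tensor bases and all downward closed orderings. With $d=2$ and the lexicographic ordering, it gives Theorems 1 and 2 of [5].

Call a complete ordering *nested* if it is generated by $d$ nested loops, where loop $k$ runs through $[m_k]$ in an order that may depend on $\alpha_1,\dots,\alpha_{k-1}$.

**Corollary 1.** *A nested ordering is separable. TEIM returns the staggered grid whose sets $J_s$ are the DEIM sets for the orders of the corresponding loops.*

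*Proof.* The word $w_k(\alpha)$ is the part of the current loop $k$ up to $\alpha_k$. If $\gamma$ and $\alpha$ first differ in component $k$, then $\gamma\prec\alpha$ exactly when $\gamma_k$ precedes $\alpha_k$ in that loop. This gives (S1) and (S2). By (3), the first $k$ coordinates of $p_\alpha$ depend only on $(\alpha_1,\dots,\alpha_k)$ and determine it. The points therefore have the form in Definition 1. ∎

### 3.3 Final form and computational complexity

By Lemma 1, the approximation on a staggered grid is
$$\Pi_SA=\sum_{s\in S'}\ell_s^{S'}\otimes\Pi_{J_s}A(s,:).\tag{5}$$
It is evaluated one direction at a time, in the order $d,\dots,1$. In direction $k$, each fibre is multiplied by a precomputed matrix $U_kU_k(J,:)^{-1}$. The arithmetic is the same as for a rectangular grid evaluated in this order. Storage increases, since direction $k$ needs up to $m_1\cdots m_{k-1}$ such matrices instead of one.

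## 4 Comparative analysis of accuracy: rectangular vs. staggered grids

For given factor matrices, let $\Lambda_{\rm rect}\ge\Lambda_{\rm stag}\ge\Lambda_{\rm all}$ be the least Lebesgue constants over rectangular grids, staggered grids and all unisolvent sets.

### 4.1 The effect of reordering

Number the rows $0,1,\dots,m$. Let $H_m\in\mathbb R^{(m+1)\times m}$ have the columns $e_j-v$, $j\in[m]$, where
$$v(0)=\frac1{\sqrt{m+1}},\qquad v(1)=\dots=v(m)=\frac{1-v(0)}m .$$
Since $\mathbf 1^Tv=1$ and $\|v\|_2^2=2v(1)$, these columns are an orthonormal basis of the vectors with zero sum.

The *cyclic ordering* of $[m]^d$ is the nested ordering in which loop $k$ runs through $h_k+1,\dots,h_k+m$ modulo $m$. Here $h_k\in[m]$ is congruent to $\alpha_1+\dots+\alpha_{k-1}$ modulo $m$.

**Theorem 3.** *Let $U_1=\dots=U_d=H_m$, and put $\delta=(1+1/m)^d-1$.*

*(a) Every rectangular grid has $\Lambda=m^d$ and $\eta=(m+1)^{d/2}$.*

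*(b) TEIM with the cyclic ordering returns a staggered grid with*
$$\Lambda\le1+(m-1)2^{d-1},\qquad\eta\le2^d\sqrt{m/2}.$$

*(c) Every unisolvent set has $\Lambda\ge(2^d-1)/\delta$ and $\eta\ge\delta^{-1/2}$.*

For fixed $d$ we have $\delta\sim d/m$ as $m\to\infty$. Both bounds in (b) therefore have the optimal order in $m$ among all unisolvent sets.

*Proof.* (a) A unisolvent set $J$ for $H_m$ omits one row $h$, and its Lagrange functions are $e_y-e_h$. Hence
$$\lambda_J(h)=m,\qquad\lambda_J(x)=1\quad(x\ne h).\tag{6}$$
Their Gram matrix $\mathrm{Id}+\mathbf 1\mathbf 1^T$ has norm $m+1$. Now multiply over the directions.

(b) We first show that DEIM, applied to $H_m$ in the order $j_1,\dots,j_m$, selects the rows $j_1,\dots,j_{m-1},0$. Suppose that $j_1,\dots,j_{t-1}$ have been selected. On the remaining rows, the next residual equals $e_{j_t}-\kappa v$ for a scalar $\kappa$. Its sum is zero, so $\kappa>0$. The entry at $j_t$ is therefore the sum of the absolute values of the other $m+1-t$ remaining entries, all of which are negative. For $t<m$ it is strictly the largest. For $t=m$ it ties with row $0$, which is selected.

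By Corollary 1, the $k$-th coordinate $y_k$ of $p_\alpha$ is $\alpha_k$ if $\alpha_k\ne h_k$, and $0$ otherwise. By Lemma 1, the Lagrange function of $p_\alpha$ is $\bigotimes_k(e_{y_k}-e_{h_k})$.

Fix a point $x$. Call $(\alpha_1,\dots,\alpha_k)$ *active* if $x_i\in\{y_i,h_i\}$ for all $i\le k$. Let $T_k$ be the number of active tuples of length $k$, so that $\lambda_S(x)=T_d$. Let $b_k$ be the largest number of them having the same sum modulo $m$. Then $T_0=b_0=b_1=1$.

An active tuple of length $k-1$ with sum $h\in[m]$ has the following active extensions:

- all $m$ values of $\alpha_k$, if $x_k=h$;
- only $\alpha_k=h$, if $x_k=0$;
- only $\alpha_k=x_k$, otherwise.

Hence $T_k\le T_{k-1}+(m-1)b_{k-1}$.

Now consider an active extension with sum $g$. If $x_k\ne0$, its parent has sum $x_k$ or $g-x_k$. If $x_k=0$, the sum $h$ of its parent satisfies $2h\equiv g\pmod m$. In both cases at most two sums are possible. Each parent has only one extension with sum $g$, so $b_k\le2b_{k-1}$. It follows that
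$$T_d\le1+(m-1)(1+1+2+\dots+2^{d-2})=1+(m-1)2^{d-1}.$$
Each Lagrange function has $\ell_1$-norm $2^d$, so $\eta^2\le\|\Pi_S\|_1\|\Pi_S\|_\infty\le2^{2d-1}m$.

(c) We use trace duality, as is standard for projection constants. The matrix $T=(2\,\mathrm{Id}-\mathbf 1\mathbf 1^T)^{\otimes d}$ has entries $\pm1$ and acts on $W$ as multiplication by $2^d$. Since $\lambda_S=1$ on $S$,
$$2^dM=\operatorname{tr}(T\Pi_S)\le\sum_x\lambda_S(x)\le M+(N-M)\Lambda(S).$$
As $N-M=\delta M$, the first bound follows.

Let $P$ be the orthogonal projector onto $W$, and take $x\notin S$. Then $\Pi_S(Pe_x-e_x)=Pe_x$. Also $\|Pe_x\|_2^2=M/N$ and $\|Pe_x-e_x\|_2^2=1-M/N$. This gives the second bound. ∎

The tie in (b) is inessential, since multiplying row $0$ by $1+\varepsilon$ for small $\varepsilon>0$ removes it and keeps the same points.

For $d=2$, the unisolvent sets are the complements of spanning trees of $K_{m+1,m+1}$, and $\Lambda+1$ is the congestion of the tree. In that language, the existence of a set with $\Lambda=O(m)$ for $d=2$ is known [13].

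| $d$ | Every rectangular grid | Cyclic TEIM | Every unisolvent set |
|---|---|---|---|
| 2 | $100$ | $\le19$ | $\ge14.2$ |
| 3 | $1000$ | $\le37$ | $\ge21.1$ |
| 4 | $10000$ | $\le73$ | $\ge32.3$ |

*Table 1: Lebesgue constants from Theorem 3 for $m=10$.*

### 4.2 A bound for all factor matrices

By Theorem 3(a), the guarantee $\Lambda_{\rm rect}\le M$ cannot be improved. Staggered grids can do better because (1) averages several one-dimensional Lebesgue functions.

**Lemma 4.** *Let $S'$ be a staggered grid for $U_1,\dots,U_{k-1}$ whose Lagrange functions are bounded in absolute value by $b'$. Let $J$ be a random unisolvent set for $U_k$ whose Lagrange functions are always bounded by $\beta$, and suppose that $\mathbb E\lambda_J(x)\le\theta$ for every $x$. Then $S'$ extends to a staggered grid $S$ whose Lagrange functions are bounded by $b=b'\beta$, and*
$$\sqrt{\Lambda(S)}\le\sqrt{\theta\Lambda(S')}+\sqrt{m_kb\log(n_1\cdots n_k)} .$$

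*Proof.* Let the sets $J_s$ be independent copies of $J$. The bound $b$ follows from (1). Put $K=m_kb$, $\mu=\theta\Lambda(S')$ and $L=\log(n_1\cdots n_k)$.

At a fixed point, (1) expresses $\lambda_S$ as a sum of independent variables in $[0,K]$. Its mean is at most $\mu$ and its variance is at most $K\mu$. For $\tau=2\sqrt{K\mu L}+KL$ we have $\tau^2\ge4K\mu L+KL\tau$. Bernstein's inequality gives
$$\Pr(\lambda_S>\mu+\tau)\le\exp\Big(-\frac{\tau^2}{2K\mu+2K\tau/3}\Big)\le e^{-3L/2}.$$
There are $e^L$ points, so some outcome has $\Lambda(S)\le\mu+\tau=(\sqrt\mu+\sqrt{KL})^2$. ∎

**Lemma 5.** *Let $\rho=0.85$. Every factor matrix with $m\ge2$ columns admits a random unisolvent set as in Lemma 4, with $\theta=\rho m$ and $\beta=\rho(2-1/m)$.*

*Proof.* Fix a probability vector $\nu$ on the rows. By the minimax theorem, it suffices to find one unisolvent set $J$ with Lagrange functions bounded by $\beta$ and $\sum_x\nu(x)\lambda_J(x)\le\rho m$.

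Take $I$ and $\ell_i$ from Lemma 2. Put $a_i=\sum_x\nu(x)|\ell_i(x)|\le1$ and $a=\sum_ia_i$. If $a\le\rho m$, then $J=I$ works, since $\beta>1$. Otherwise choose $j$ with $a_j>\rho$, and define
$$g(z)=(2\rho m-2a_j)|\ell_j(z)|+a_j(\lambda_I(z)-1).$$
The function $s\mapsto s(3\rho m-1-2s)$ increases on $[0,1]$. Therefore the $\nu$-mean of $g$ is
$$a_j(2\rho m+a-1-2a_j)\ge\rho(3\rho m-1-2\rho)=2.1675\,m-2.295\ge2(m-1).$$
Choose $z$ with $g(z)\ge2(m-1)$, and put $t=|\ell_j(z)|$. Since $\lambda_I(z)\le m-1+t$,
$$(2\rho m-a_j)t\ge2(m-1)-a_j(m-2)\ge m .$$
Thus $t\ge1/\beta$.

Let $J$ be $I$ with $x_j$ replaced by $z$. Its Lagrange functions are $\ell_j/\ell_j(z)$ and $D_i/\ell_j(z)$ for $i\ne j$, where
$$D_i(x)=\ell_i(x)\ell_j(z)-\ell_j(x)\ell_i(z).$$
By Lemma 2, they are bounded by $1/t\le\beta$.

Real numbers with $|p|,|q|,|p-q|\le1$ satisfy $|p|+|q|+|p-q|\le2$. Applying this to the two terms of $D_i$, the $\nu$-mean of $|D_i|$ is at most $2-a_it-a_j|\ell_i(z)|$. Summing over $i\ne j$ gives
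$$\begin{aligned}t\sum_x\nu(x)\lambda_J(x)&\le a_j+2(m-1)-(a-a_j)t-a_j(\lambda_I(z)-t)\\&=2(m-1)-g(z)+(2\rho m-a)t\ \le\ \rho mt.\qquad\blacksquare\end{aligned}$$

**Theorem 4.** *For all factor matrices with $m_k\ge2$, and with $n=\max_kn_k$,*
$$\Lambda_{\rm stag}\le0.85^{\,d-1}M\Big(1+31\sqrt{\frac{\log n}{m_1}}\Big)^2 .$$

*Proof.* Let $S_1$ be a set of maximal volume for $U_1$. Extend it to $S_2,\dots,S_d$ by Lemmas 4 and 5, with parameters $\theta_k,\beta_k$. Put $y_k^2=\Lambda(S_k)/(m_1\theta_2\cdots\theta_k)$, so that $y_1\le1$.

We have $\beta_j/\theta_j=(2m_j-1)/m_j^2\le3/4$ and $m_k\beta_k/\theta_k\le2$. Lemma 4 therefore gives
$$y_k\le y_{k-1}+\sqrt{\frac{2\log n}{m_1}}\,\sqrt k\,r^{k-2},\qquad r=\frac{\sqrt3}2 .$$
By the Cauchy–Schwarz inequality,
$$\sum_{k\ge2}\sqrt k\,r^{k-2}\le\sqrt{(2-r)/(1-r)^3}<21.8 .$$
Since $21.8\sqrt2<31$, the result follows. ∎

For fixed $n$, the bound is below $M$ by a factor exponential in $d$. It is also below $M$ for every $d\ge2$ when $\log n/m_1$ is sufficiently small. Theorem 4 is an existence result, and its grid need not be an output of the greedy algorithm.

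### 4.3 The price of the rectangular grid

In the next two lemmas, $U$, $I$ and $\ell_i$ are as in Lemma 2, and $z$ maximizes $\lambda_I$. We write $\ell_i(z)=\epsilon_ia_i$, with $\epsilon_i=\pm1$ and $0\le a_i\le1$. Then $\sigma=\sum_{i=1}^ma_i=\Lambda(I)\le m$.

We use Schinzel's inequality [14]: every real square matrix $B$ satisfies
$$|\det B|\le\prod_y\frac12\Big(\sum_i|B_{iy}|+\Big|\sum_iB_{iy}\Big|\Big).$$

**Lemma 6.** *There is a probability vector $\nu$ such that every unisolvent set $J$ satisfies $\sum_x\nu(x)\lambda_J(x)\ge2\sigma/(m+1)$.*

*Proof.* Put $B_{iy}=\epsilon_i\ell^J_y(x_i)$ for $i\in[m]$ and $y\in J$. Then $|\det B|=|\det U(I,:)|/|\det U(J,:)|\ge1$. Interpolation on $I$ gives $\ell_y^J(z)=\sum_ia_iB_{iy}$, so
$$\Big|\sum_iB_{iy}\Big|\le|\ell_y^J(z)|+\sum_i(1-a_i)|B_{iy}| .$$
Schinzel's inequality and the arithmetic–geometric mean inequality now give
$$2m\le\lambda_J(z)+\sum_i(2-a_i)\lambda_J(x_i).$$
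The weights on the right do not depend on $J$, and their sum is $2m+1-\sigma$. Normalize them to obtain $\nu$. Finally, $2m/(2m+1-\sigma)\ge2\sigma/(m+1)$, because
$$m(m+1)-\sigma(2m+1-\sigma)=(m-\sigma)(m+1-\sigma)\ge0.\qquad\blacksquare$$

**Lemma 7.** *Let $\omega=8-4\sqrt3$ and $x_0=z$. There is a matrix $T=\sum_{i=0}^mg_ie_{x_i}^T$, with $\|g_i\|_\infty\le\omega$, that maps the range of $U$ into itself and has trace $2\sigma$ there.*

*Proof.* Put $f_i=\epsilon_i\ell_i$ for $i\in[m]$, and put $f_0=0$, $a_0=1$. By Lemma 2, $|f_i|\le1$ and $|a_jf_i-a_if_j|\le1$ pointwise. For $a_i\ge a_j>0$ we obtain $a_i|f_i-f_j|\le1+a_i-a_j$. Moreover,
$$2a_j(1+a_i-a_j)\le\omega(a_i+a_j).$$
Indeed, this inequality is linear in $a_i\in[a_j,1]$. It holds at $a_i=a_j$ since $\omega\ge1$, and at $a_i=1$ it reads $2(a_j-\sqrt3+1)^2\ge0$.

Thus $2|f_i-f_j|\le\omega/a_i+\omega/a_j$. For each $x$, the intervals with centres $2f_i(x)$ and radii $\omega/a_i$, taken over $a_i>0$, meet pairwise. Hence they have a common point $g_0(x)$.

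Put $g_i=\epsilon_ia_i(2f_i-g_0)$ for $i\in[m]$. Then $g_0,\dots,g_m$ are bounded by $\omega$, and
$$T\ell_i=\epsilon_ia_ig_0+g_i=2a_i\ell_i.\qquad\blacksquare$$

**Theorem 5.**

*(a) For all factor matrices,*
$$\Lambda_{\rm rect}\le\Lambda_{\rm stag}\prod_{k=2}^d\frac{m_k+1}2 .$$

*(b) Equality holds in (a) for $U_k=H_{m_k}$ whenever $\prod_{k\ge2}(m_k+1)$ divides $m_1$.*

*(c) For $U_1=\dots=U_d=H_m$,*
$$\Lambda_{\rm rect}\ge c_m\Big(\frac{m+1}2\Big)^{d-1}\Lambda_{\rm stag},$$
*where $c_m$ does not depend on $d$, $\inf_{m\ge2}c_m>0$, and $c_m\to1$ as $m\to\infty$.*

*(d) For all factor matrices,*
$$\Lambda_{\rm rect}\le\Lambda_{\rm all}\prod_{k=1}^d(4-2\sqrt3)(m_k+1),\qquad\text{where }4-2\sqrt3<0.536 .$$

*Proof.* Let $\Lambda_k^*$ be the least Lebesgue constant for $U_k$. Then $\Lambda_{\rm rect}=\prod_k\Lambda^*_k$, and the number $\sigma$ belonging to $U_k$ is at least $\Lambda_k^*$.

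(a) In (1), choose $x'$ to maximize $\lambda_{S'}$, and average over $x$ with the vector $\nu$ of Lemma 6. This gives
$$\Lambda(S)\ge\Lambda(S')\,\frac{2\Lambda_d^*}{m_d+1}.$$
The claim follows by induction on $d$.

(b) Fix a unisolvent set $J$ for $U_1$. There are $\prod_{k\ge2}(m_k+1)$ rectangular grids for $U_2,\dots,U_d$. Attach one of them to each point of $J$, using all of them equally often. The result $S$ is a staggered grid.

By (6), if $x_1\notin J$ then
$$\lambda_S(x)=m_1\prod_{k\ge2}\frac{2m_k}{m_k+1}.$$
If $x_1\in J$, then $\lambda_S(x)\le\prod_{k\ge2}m_k<m_1$. Since $\Lambda_{\rm rect}=M$, equality holds in (a).

(c) By (6), omitting a uniformly random row of $H_m$ satisfies the hypothesis of Lemma 4 with $\beta=1$ and $\theta=2m/(m+1)\ge4/3$. Let $k_0=\lceil\sqrt m\rceil$. For $k\le k_0$, let $S_k$ be the cyclic grid of order $k$, whose Lagrange functions are bounded by $1$. For $k>k_0$, obtain $S_k$ from $S_{k-1}$ by Lemma 4.

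Put $y_k^2=\Lambda(S_k)/(m\theta^{k-1})$. For $k\le k_0$, Theorem 3(b) gives $y_k^2\le(1+1/m)^{k-1}\le e^{1/\sqrt m}$. By Lemma 4, for every $d$,
$$y_d\le Y_m:=e^{1/(2\sqrt m)}+\sqrt{\log(m+1)}\sum_{k>k_0}\sqrt k\,(3/4)^{(k-1)/2}.$$
Each $Y_m$ is finite, and $Y_m\to1$. Since $\Lambda_{\rm rect}=m^d$ and $m/\theta=(m+1)/2$, we may take $c_m=Y_m^{-2}$.

(d) Let $T$ be the Kronecker product of the matrices given by Lemma 7 for $U_1,\dots,U_d$. It maps $W$ into itself. For any unisolvent $S$, $\operatorname{tr}(T\Pi_S)$ is therefore the trace of $T$ on $W$, which is at least $2^d\Lambda_{\rm rect}$.

Also, $T$ is a sum of $\prod_k(m_k+1)$ terms $ge_x^T$ with $\|g\|_\infty\le\omega^d$. Each satisfies
$$\operatorname{tr}(ge_x^T\Pi_S)=(\Pi_Sg)(x)\le\omega^d\Lambda(S).$$
Comparing the two estimates proves the claim. ∎

## 5 Model reduction

Consider the semi-linear matrix differential equation
$$\dot X=AX+XB+F(X,t),$$
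where $F$ acts entrywise. As in [3, 5], write $X\approx V_1\tilde XV_2^T$, where $V_j\in\mathbb R^{n_j\times k_j}$ has orthonormal columns. Let $U_1,U_2$ be factor matrices for the non-linear term, and take a staggered grid with row set $I$ and column sets $J_i$, $i\in I$.

Galerkin projection and (5) give the reduced system
$$\dot{\tilde X}=(V_1^TAV_1)\tilde X+\tilde X(V_2^TBV_2)+EY,\qquad Y(i,:)=F(i,J_i)\,G_i ,$$
where $F$ is evaluated at $V_1\tilde XV_2^T$. The matrices
$$E=V_1^TU_1U_1(I,:)^{-1},\qquad G_i=U_2(J_i,:)^{-T}U_2^TV_2$$
are computed offline.

The required entries of the state are obtained by forming $V_1(I,:)\tilde X$ and multiplying its row $i$ by $V_2(J_i,:)^T$. The non-linear term therefore takes $m_1m_2$ scalar evaluations of $F$ and $O(k_1k_2m_1+k_2m_1m_2)$ operations. This matches the count in [5] for the same direction of evaluation.

## 6 Conclusion

The rectangular grid of [5] is a consequence of the order in which the basis is processed. It occurs for all factor matrices exactly when the ordering is coherent, while the splitting into one-dimensional DEIM runs holds exactly for the larger class of separable orderings. Nested orderings keep the online arithmetic of the rectangular grid and can have much smaller error constants. With $m$ basis vectors per direction, the largest possible ratio $\Lambda_{\rm rect}/\Lambda_{\rm stag}$ is of order $((m+1)/2)^{d-1}$, uniformly in $m$ and $d$.

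The accuracy results concern worst-case error constants, and we have not tested them on simulation data. We have also not determined the largest ratio $\Lambda_{\rm rect}/\Lambda_{\rm all}$. For matrices, Theorem 5 places it between the orders $m$ and $m^2$.
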